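# A Phase Transition in the Bayes Filtering of Planar Images of Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does the optimal curve filter see in a blank image? We study the posterior mean of the curve indicator random field (CIRF) when each pixel reports only its total ink, summed over directions, in Gaussian noise. Our curves use finitely many lattice directions in a half-plane, so they are self-avoiding in the plane, and their law has a symmetry that fixes no direction. Fix any noise level, and suppose that curves start, stop and turn rarely enough. We prove that, for an interval of gray levels, the filter is multistable on large periodic images of suitable side. One short dark dash on a uniform gray image selects the direction of the curves reported on a whole sublattice of pixels, arbitrarily far away. This gives a sharp brightness threshold for Volterra filtering. If all intensities are bounded by a level below the threshold, an order independent of the image size approximates the Bayes filter to any given accuracy. If their range straddles it, uniform approximation on $n$ pixels requires order at least $c\sqrt n$.

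## 1 Introduction

Can a mark in one part of a picture decide what is seen in all the rest? Contour enhancement usually assumes that it cannot: evidence is passed along putative curves, and it fades once those curves end. We show that this assumption can fail for the Bayes-optimal filter, even when the prior consists of independent curves of finite mean length.

Our starting point is August's curve indicator random field [1, 2], the ink deposited by a Poisson family of Markov curves in the space of positions and directions. Assuming a separate noisy measurement for each position *and* direction, he derived linear, quadratic and cubic approximations to its posterior mean, using self-avoidance to make them fast. A camera supplies only one number per pixel, however, and for the synthetic experiments of [2] this number is copied into every direction. We ask what the exact filter for the planar image does, and whether a Volterra filter of any fixed order can approximate it.

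The answer depends on a brightness $a_1$, which at high noise is about the mean ink left in a pixel by one curve. Somewhat above $a_1$, the best explanation of a gray pixel is exactly one curve. A gray region must then be covered by a hatching, and different hatchings can meet only where many curves end or turn or many pixels are wrongly covered. Under the assumptions in the abstract, we prove that one short dash selects the hatching direction on an entire sublattice (Result 1). It follows that the required Volterra order jumps, at $a_1$, from a constant to at least a multiple of the side of the image (Result 2).

Two bodies of work are closest. The first concerns phase transitions in inference. Yuille and Coughlan [16] found a threshold for detecting a single road, and Rebeschini and van Handel [15] showed that conditioning can create long-range dependence in a filter. The second concerns orientational order in lattice liquid crystals. It has been proved for attracting dimers [9, 8], for long hard rods and rectangles [4, 7], and, nearest to our setting, for hard rods of variable length [10]. Those particles are rigid, parallel to the axes, and forbidden to overlap. Our curves may bend, cross and pile up, they may have many directions, and their repulsion is arbitrarily weak at high noise.

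We use Zahradník's form of Pirogov–Sinai theory [17], on a torus as in [3]. The new steps are a Peierls bound that uses the Markov property of the curves, and the analysis of the dash. The passage from sensitivity to polynomial order is due to Minsky and Papert [12] and Nisan and Szegedy [14].

## 2 A Prior on Self-Avoiding Curves

The $n=N^2$ pixels form the torus $(\mathbb Z/N\mathbb Z)^2$. Let $\mathcal D$ be a set of $K\ge2$ pairwise non-parallel integer vectors, the *directions*, on which some linear function $\xi$ is positive. A *site* is a pair $(p,v)$ of a pixel and a direction.

We use a lattice version of Mumford's direction process [13]. A particle stays at $(p,v)$ for an exponential time of mean one; we call this a *visit*. It then stops with probability $\kappa>0$. Otherwise it moves to $(p+v,v')$ with probability $T(v,v')$, where $T(v,v)\ge1-\sigma$ for all $v$. The length of a curve is thus exponential with mean $\lambda=1/\kappa$. Since $\xi$ increases at each step, a curve can revisit a pixel only by winding around the torus.

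**Definition 1.** *Start a Poisson number of particles, with mean $\alpha>0$, independently at each site. The CIRF $U_{p,v}$ is the total time they spend at $(p,v)$. The planar ink is $V_p:=\sum_vU_{p,v}$.*

Our small parameter is
$$\delta:=\max\{\alpha,\kappa,\sigma\}\le\tfrac12 .$$
At a given mean ink $\alpha\lambda$ per site, small $\delta$ says that curves are long and nearly straight.

We call the process *balanced* if there are a rotation or reflection $\Phi$ of the pixel grid and a permutation $v\mapsto v^*$ of $\mathcal D$, without fixed points, such that $(U_{\Phi p,v^*})$ has the same law as $(U_{p,v})$. Examples are:

- $\mathcal D=\{(1,0),(0,1)\}$ with symmetric $T$;
- any fan of vectors $(a,\pm b)$ with $a,b>0$, however fine, with mirror-symmetric $T$;
- straight curves ($\sigma=0$) with $\mathcal D\cup-\mathcal D$ invariant under a quarter turn. Reversing a straight curve does not change its ink, so this covers straight strokes in all compass directions.

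## 3 Estimating CIRFs from Planar Images

### 3.1 The Likelihood

We observe $V$ in white Gaussian noise of variance $1/\epsilon$. The likelihood of an image $m=(m_p)$ is proportional to
$$\prod_p\exp\big(\epsilon m_pV_p-\tfrac12\epsilon V_p^2\big).$$
We write $\mathbb E_m$ for posterior expectation. The *Bayes filter* is $\tilde u_{p,v}(m):=\mathbb E_mU_{p,v}$.

### 3.2 The Posterior

Let $k_{p,v}$ count the visits to $(p,v)$, and put $k_p=\sum_vk_{p,v}$. Let $X_k$ be a sum of $k$ independent unit exponentials, and define
$$f_a(k):=\mathbb E\exp\big(\epsilon aX_k-\tfrac12\epsilon X_k^2\big),\qquad h_a(k):=f_a(k+1)/f_a(k).$$
After the holding times are integrated out, the posterior law of the paths is their prior law reweighted by $\prod_pf_{m_p}(k_p)$.

**Proposition 1.** *The ratio $h_a(k)$ is strictly decreasing in $k$. Both $h_a(0)$ and $h_a(1)$ increase continuously and strictly from $0$ to $\infty$ with $a$. Moreover,*
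$$\tilde u_{p,v}(m)=\mathbb E_m\big[k_{p,v}\,h_{m_p}(k_p)\big].\tag{1}$$

*Proof.* Put $\chi(u)=\exp(\epsilon au-\epsilon u^2/2)$, so that $\chi(u+x)=\chi(u)\chi(x)e^{-\epsilon ux}$. Then $h_a(k)$ is the mean of the strictly decreasing function $u\mapsto\mathbb E[\chi(X_1)e^{-\epsilon uX_1}]$ under the law of $X_k$ reweighted by $\chi$. For $k=0$ this law is a point mass at zero. For $k\ge1$ it has density proportional to $u^{k-1}e^{-u}\chi(u)$. These laws increase strictly in the stochastic order, which proves the first claim.

Next, $\mathbb E[X_k\chi(X_k)]=kf_a(k+1)$. So each of $k$ visits to a pixel has conditional mean duration $h_a(k)$, giving (1). In particular, $h_a(1)$ is the mean of $X_1$ reweighted by $\chi$, while $h_a(0)=\mathbb E\chi(X_1)$. Both have the stated dependence on $a$. ∎

Define two brightness levels $a_1<a_2$ by
$$h_{a_1}(0)=1,\qquad h_{a_2}(1)=1.$$
They depend only on the noise. Since $h_a(k)=1+\epsilon(a-k-1)+O(\epsilon^2)$ for fixed $a$ and $k$, they tend to $1$ and $2$ as $\epsilon\to0$.

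### 3.3 Bayes Estimation for Two-Level Images

Fix a *dark* level $d<a_1$ and a *gray* level $g\in(a_1,a_2)$. Let $\bar u:=h_g(1)<1$, the ink attributed to a lone curve at a gray pixel. For an image with these two levels, put
$$\phi_p=\frac{f_g(k_p)}{f_g(1)},\quad D_p=k_p-1\quad(p\text{ gray});\qquad \phi_p=f_d(k_p),\quad D_p=k_p\quad(p\text{ dark}).$$
A *defect* is a pixel with $D_p\ne0$. By Proposition 1,
$$\phi_p\le\beta^{4|D_p|},\qquad \beta^4:=\max\{1/h_g(0),\,h_g(1),\,h_d(0)\}<1.\tag{2}$$
Constants $c,C>0$ may depend on $\epsilon,d,g,\mathcal D$, and $o(1)$ refers to $N\to\infty$ with everything else fixed.

**Proposition 2.** *Every two-level image satisfies $\sum_{p,v}\tilde u_{p,v}\le Cn$. If the process is balanced and the image is uniformly gray, then $\tilde u_{p,v}\le\bar u/2+C\delta+o(1)$ at every site.*

*Proof.* Let $Z$ be the prior mean of $\prod_p\phi_p$. By Jensen's inequality and (2),
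$$4\ln(1/\beta)\,\mathbb E_m\sum_p|D_p|\le\ln\mathbb E_m\beta^{-4\sum_p|D_p|}\le-\ln Z.$$
The empty configuration gives $Z\ge(e^{-K\alpha}/h_g(0))^n$. With (1), this proves the first claim.

For the uniform image, fix a direction $v$ and cover each of the $O(N)$ orbits of $p\mapsto p+v$ by one straight curve. This gives
$$Z\ge\big(e^{-K\alpha}(1-\kappa)(1-\sigma)\big)^n(\alpha\kappa)^{CN}.$$
By translation invariance, $\mathbb E_m|D_p|\le C\delta+o(1)$. Since $kh_g(k)\le\bar u+|k-1|$, we get $\sum_v\tilde u_{p,v}\le\bar u+C\delta+o(1)$. Finally, balance gives $\tilde u_{p,v}=\tilde u_{p,v^*}$ with $v^*\ne v$. ∎

## 4 Bayes Filtering of a Nearly Blank Image

A *dash* of length $j$ and direction $v$ is a set of pixels $p_0,p_0+v,\dots,p_0+(j-1)v$. In this section the image is either uniformly gray or gray with one dark dash.

**A local description.** A *linking* places $k_i$ numbered visits at each site $i$ and gives some of them successors, injectively. The successor of a visit at $(p,v)$ must lie in pixel $p+v$. A visit with no predecessor is a *start*, and one with no successor is a *stop*. Give the linking the weight
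$$\frac{e^{-K\alpha n}}{\prod_ik_i!}\ \alpha^{\#\text{starts}}\kappa^{\#\text{stops}}\prod_{\text{links}}(1-\kappa)T(v,v')\ \prod_p\phi_p ,$$
and let $\nu$ denote these weights after normalization. A family of paths with multiplicities $j_\gamma$ comes from exactly $\prod_ik_i!/\prod_\gamma j_\gamma!$ linkings. Hence *the posterior is $\nu$ conditioned on the absence of cycles*. We will show at the end that this conditioning is harmless.

A *drawing* retains only the following record at each pixel $p$: the numbers $t_{vv'}$ of links from $(p-v,v)$ to $(p,v')$, the numbers $s_v$ of starts, and the numbers $x_v$ of stops. Write $y_v=\sum_{v'}t_{vv'}$ for the *arrivals*. A drawing comes from $\prod_i\big(k_i!^2/(s_i!\,x_i!)\big)\big/\prod t!$ linkings. Also, $k_{p,v}-x_v$ equals the number $y_v$ at $p+v$. The weight of a drawing is therefore $\prod_p\pi_p\phi_p$, where
$$\pi_p=\prod_v\Big[y_v!\prod_{v'}\frac{T(v,v')^{t_{vv'}}}{t_{vv'}!}\Big]\Big[\frac{e^{-\alpha}\alpha^{s_v}}{s_v!}\Big]\Big[\binom{k_{p,v}}{x_v}\kappa^{x_v}(1-\kappa)^{k_{p,v}-x_v}\Big].$$
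For given arrivals, $\pi_p$ is a probability distribution on records.

An *event* is a start, stop or turn. If $p$ has $y$ arrivals in all and no start, then $k_p=y$. So, whatever the arrivals,
$$\sum_{\text{records with an event}}\pi_p\,\beta^{|D_p|}\le K\alpha+(\kappa+\sigma)\sup_yy\beta^{y-1}\le C\delta.\tag{3}$$

When there is a dash, we *complete* each drawing by adding one straight phantom curve that covers exactly the dash. In all cases, the completed drawing has $1+D_p$ visits at $p$. Weights always refer to the drawing before completion.

**Hatchings.** Let $P$ be the least common multiple of the numbers $|\det(v,v')|$ for distinct $v,v'\in\mathcal D$. A *hatching* is a $P\mathbb Z^2$-periodic map $q:\mathbb Z^2\to\mathcal D$ with $q(p\pm q(p))=q(p)$. We identify it with the drawing that has one visit at each site $(p,q(p))$ and no events. The set $\mathcal Q$ of hatchings is finite and contains the constant maps.

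Let $L$ be a large multiple of $P$, longer than every step, and let $N=LW$. Divide the torus into $W^2$ *blocks* of side $L$. Blocks are adjacent if they share a side or a corner. A block is *good, of type $q$*, if the completed drawing agrees with $q$ on the $3\times3$ square of blocks around it. Otherwise it is *bad*. Adjacent good blocks have the same type.

**Lemma 1.** *For large $L$, the $5\times5$ square around a bad block contains either an event of the completed drawing or at least $cL$ defects, where $c$ depends only on $\mathcal D$.*

*Proof.* Suppose it contains no event. Then within the square, the completed count in direction $v$ is invariant under translation by $v$. The product over $v$ of the corresponding difference operators annihilates each count, so
$$\sum_{A\subseteq\mathcal D}(-1)^{|A|}D_{p+\sum_{v\in A}v}=0 .$$
Thus each defect away from the edge has another defect, with larger $\xi$, within a bounded distance. If the concentric square of side $4L$ contains a defect, iteration produces $cL$ distinct defects.

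Otherwise each pixel of that square has a single visit, in some direction $q(p)$. Suppose that $p$ and $p+Pe$ lie in the $3\times3$ square, where $e$ is a unit coordinate vector, and that they have different directions $v$ and $v'$. By the choice of $P$, we have $Pe=iv+i'v'$ with bounded integers $i,i'$. The pixel $p+iv=p+Pe-i'v'$ then has two visits, a contradiction. So $q$ is periodic on the $3\times3$ square and extends to a hatching. The block is then good, contrary to assumption. ∎

**Lemma 2.** *For every $\rho>0$ there are $L$ and $\delta_0>0$ such that the following holds when $\delta\le\delta_0$ and $W$ is large. For the uniform image and every nonempty set $B$ of blocks,*
$$\sum_{\text{drawings with bad set }B}\ \prod_{p\in B}\pi_p\phi_p\,\beta^{-|D_p|}\le\rho^{|B|}.$$
*With a dash the bound is $C_\rho\,\rho^{|B|}$, where $C_\rho$ does not depend on the dash, on $W$, or on $\alpha,\kappa,T$.*

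*Proof.* By (2), each pixel contributes at most $\pi_p$ times three factors $\beta^{|D_p|}$. We use one factor for cutting the torus, one for defects and one for events.

Fix the types of the good blocks adjacent to $B$, in at most $|\mathcal Q|^{8|B|}$ ways. This fixes the drawing outside $B$ and all arrivals from there.

By averaging, we can cut the torus along one horizontal and one vertical block line which together touch at most $4|B|/W$ blocks of $B$. Fix the arrivals across the cuts as well. Since $|D_p|\ge\sum_vy_v-1$, summing the first factor over these arrivals costs at most $\beta^{-1}(1-\beta)^{-K}$ per pixel concerned. The total cost is $C^{L^2|B|/W}\le2^{|B|}$.

Choose at least $|B|/81$ blocks of $B$ whose $5\times5$ squares are disjoint. Discard the at most two whose squares contain an end of the dash. By Lemma 1, each remaining square has $cL$ defects or an event of the uncompleted drawing, necessarily inside $B$. For each square, specify which alternative holds and, for an event, its pixel. In the defect case the second factor gives $\beta^{cL}$.

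Now order the pixels of $B$ by increasing $\xi$ in the cut-open torus. The arrivals at each pixel are determined by the fixed data and the earlier records. Drop all other constraints and sum over records from last to first. Each specified event gives $C\delta$ by (3), and every other pixel gives at most one. With $\rho_0=\beta^{cL}+25CL^2\delta$, the whole sum is at most
$$(2|\mathcal Q|^8)^{|B|}\rho_0^{\,\#\text{squares}}.$$
Choose $L$ and then $\delta_0$ so that $\rho_0\le\rho_1:=\min\{1,(\rho/(2|\mathcal Q|^8))^{81}\}$, and take $C_\rho=\rho_1^{-2}$. ∎

**Walls.** A *wall* $Y$ is a connected component of bad blocks together with its records, and $|Y|$ is its number of blocks. (Walls are the "contours" of statistical mechanics.) A wall is *small* if it fits in a square of side $W/4$, and *large* otherwise.

The *width* of a small wall is the side of the smallest square containing it, and is at most $|Y|$. Its *hull* is its union with its holes. Its *footprint* is the hull together with all adjacent blocks.

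We use the usual planar facts [6, Ch. 7]. The good blocks bordering a hull from outside are connected, so they have a common type, the *outer type*. Likewise, each hole $A$ has a type $q_A$. Hulls of distinct small walls are nested or non-adjacent, and the complement of their union is connected. Non-adjacent walls with matching types may be combined freely.

Fix $\theta\in(0,1/20]$. The number of connected shapes grows only exponentially with their size, so we can choose $\rho$ such that, for each block,
$$\sum_{B}(e^{11}\rho)^{|B|}\le\theta,\tag{4}$$
where $B$ ranges over the small connected sets whose footprint contains that block. We also require the same sum over all large connected sets to be $o(1)$. Take $L$ and $\delta_0$ from Lemma 2. Decrease $\delta_0$ so that every good block has weight in $[e^{-\theta},1]$. From now on, constants may also depend on $\theta$.

Consider first the uniform image. Write $e^{-e_q}$ for the weight of a good block of type $q$, and $w(Y)$ for the weight of the pixels of a wall. For a set $\Lambda$ of blocks, let $\partial\Lambda$ be the set of blocks outside $\Lambda$ and adjacent to it. Let $Z_q(\Lambda)$ be the total weight on $\Lambda$ of the drawings whose walls are all small, with footprints in $\Lambda$, and which equal $q$ outside the hulls.

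For a wall of outer type $q$, put
$$z(Y)=w(Y)\,e^{e_q|Y|}\prod_{\text{holes }A}Z_{q_A}(A)/Z_q(A).$$
Summing over outermost walls and iterating inside their holes gives
$$Z_q(\Lambda)=e^{-e_q|\Lambda|}\sum_\Gamma\prod_{Y\in\Gamma}z(Y).\tag{5}$$
Here $\Gamma$ ranges over families of disjoint, non-adjacent walls of outer type $q$ with footprints in $\Lambda$. This representation preserves the law of the outermost walls. Define $\hat Z_q\le Z_q$ by replacing $z$ in (5) with $\hat z(Y)=\min\{z(Y),w(Y)e^{2|Y|}\}$.

We now apply the cluster expansion [11; 6, Thm. 5.4]. It assumes that $\sum_{Y'}\hat z(Y')e^{|Y'|}\le|Y|$ for each $Y$, the sum being over walls that meet or adjoin $Y$. It concludes that the logarithm of the sum over $\Gamma$ is an absolutely convergent sum over connected clusters of walls. Each term depends only on its cluster, and the clusters containing $Y$ contribute at most $\hat z(Y)e^{|Y|}$ in absolute value.

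By Lemma 2 and (4), the assumption holds, and the clusters whose footprints cover a given block contribute at most $\theta$. Spread each term evenly over the union of its footprints. A cluster that meets $\Lambda$ without lying in it covers a block of $\partial\Lambda$. By translation invariance there is thus a number $\psi_q$, with $|\psi_q|\le\theta$, such that
$$\big|\ln\hat Z_q(\Lambda)-\psi_q|\Lambda|\big|\le\theta|\partial\Lambda|\quad\text{for all }\Lambda.\tag{6}$$
Put $\psi=\max_q\psi_q$, and call $q$ *viable* if $\psi-\psi_q\le1/W$. The next lemma follows Zahradník's argument [17].

**Lemma 3.** *For all $q$ and $\Lambda$,*
$$Z_q(\Lambda)\le e^{\psi|\Lambda|+\theta|\partial\Lambda|}.$$
*If $q$ is not viable and $|\Lambda|\ge W^2/2$, this bound gains a factor $e^{-W/8}$. If $q$ is viable, then $z=\hat z$ for all small walls of outer type $q$.*

*Proof.* We induct on $|\Lambda|$. Put $\Delta=\psi-\psi_q\le2\theta$. Call a wall *narrow* if $\Delta$ times its width is at most one, and *wide* otherwise.

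The holes of $Y$ have total boundary at most $8|Y|$, and total area at most $|Y|$ times the width. For a narrow wall with footprint in $\Lambda$, induction and (6) therefore give $z(Y)\le w(Y)e^{(1+17\theta)|Y|}$, so $z(Y)=\hat z(Y)$. If $q$ is viable, all small walls are narrow, and the last claim will follow.

Now sum over the family $\Gamma$ of wide outermost walls, and let $E$ be the part of $\Lambda$ outside their hulls. A wall inside a narrow wall is narrow, so $E$ contributes at most $\hat Z_q(E)$. Also, $|\partial E|\le|\partial\Lambda|+\sum_\Gamma|Y|$. Using (6) on $E$ and induction in the holes,
$$Z_q(\Lambda)\le e^{\psi|\Lambda|+\theta|\partial\Lambda|}\sum_\Gamma e^{-\Delta|E|}\prod_{Y\in\Gamma}w(Y)e^{|Y|}.$$
The first claim follows from the stronger inequality
$$\sum_\Gamma e^{-\Delta|E|/2}\prod_{Y\in\Gamma}w(Y)e^{2|Y|}\le1 .$$
This is trivial when $\Delta=0$. Otherwise, each $\Gamma$ partitions $\Lambda$ into single blocks and hulls. Build the partition by repeatedly choosing the piece that contains the first uncovered block. A wide wall has $|Y|>1/\Delta$, so by (4) the choices at each step have total weight at most $e^{-\Delta/2}+\theta e^{-1/\Delta}\le1$. This proves the inequality.

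We have left unused the factor $\exp(-\Delta|E|/2-\sum_\Gamma|Y|)$. If $|\Lambda|\ge W^2/2$, then either $|E|\ge W^2/4$, or the hulls cover at least $W^2/4$ blocks and $\sum_\Gamma|Y|\ge W/2$. When $\Delta>1/W$, the factor is at most $e^{-W/8}$ in both cases. ∎

We can now compute the effect of the dash.

**Result 1 (Long-Range Response of the Planar CIRF Filter).** *Fix $\epsilon>0$, a direction set $\mathcal D$ as in §2, levels $d<a_1<g<a_2$, and $\tau>0$. There are $L$, $\delta_0$ and $C$ with the following property. Take any balanced process with $\delta\le\delta_0$ and any length $j\ge C\ln(1/(\alpha\kappa))$. Then for every sufficiently large multiple $N$ of $L$ there is a direction $v$ such that:*

*(i) For the uniformly gray image, $\tilde u_{r,v}\le(\frac12+\tau)\bar u$ at every pixel $r$.*

*(ii) If a dash of length $j$ and direction $v$ is darkened, starting at any pixel $p_0$, then*
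$$\tilde u_{r,v}\ge(1-\tau)\,\bar u$$
*at every $r\in p_0+P\mathbb Z^2$ whose distance from $p_0$ is at least $Cj$.*

*Proof.* Part (i) follows from Proposition 2. For (ii), translate the image so that $p_0=0$, and take $\theta\le\tau/3$. Choose $q_0$ with $\psi_{q_0}=\psi$, and let $v=q_0(0)$. The blocks meeting the dash form a connected set $S$. Its width $\ell$ is at least $j/L$, and $|S|\le2\ell$.

*Step 1: walls near the dash are small.* Let $R$ be $S$, or $S$ with one more block. *Mark* a wall if it is large or if its footprint meets $R$, and let $B$ be the union of the marked walls. The hull of an unmarked wall contains no marked wall. Replacing each maximal unmarked hull by its outer hatching therefore gives a drawing with bad set $B$, which we call the *skeleton*.

Let $\Lambda_q$ be the set of blocks outside $R$ that have type $q$ in the skeleton. Then $\partial\Lambda_q\subseteq B\cup R$, and the image is gray on $\Lambda_q$. By Lemma 3, the drawings with a given skeleton have total weight at most
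$$\prod_{p\in B}\pi_p\phi_p\ \prod_qZ_q(\Lambda_q)\le e^{\psi W^2+|B|+|R|}\prod_{p\in B}\pi_p\phi_p .\tag{7}$$
Multiply by $e^{10|B|}\prod_{p\in B}\beta^{-|D_p|}$ and sum over skeletons. By Lemma 2, and by (4) applied to the components of $B$, the result is at most
$$Ce^{\psi W^2+|R|}\sum_B(e^{11}\rho)^{|B|}\le Ce^{\psi W^2+2|R|}\le Ce^{\psi W^2+4\ell}.$$

To bound the normalizing constant of $\nu$ from below, take $q_0$ and delete its visits on the dash. This creates one stop and one start, and a bad set $B_0$ of at most 36 blocks. The weight on $B_0\cup S$ is at least $\alpha\kappa\,e^{-\theta|B_0\cup S|}$. Allowing small walls elsewhere and using (6), we obtain total weight at least $c\,\alpha\kappa\,e^{\psi W^2-\ell}$. Therefore
$$\mathbb E_\nu\Big[e^{10|B|}\prod_{p\in B}\beta^{-|D_p|}\Big]\le\frac{Ce^{5\ell}}{\alpha\kappa}.\tag{8}$$
With $R=S$, the assumed length of the dash gives $\nu(|B|\ge\ell)\le Ce^{-5\ell}/(\alpha\kappa)\le\theta$.

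*Step 2: the dash selects the hatching.* Keep $R=S$ and suppose $|B|<\ell$. For large $W$, all marked walls are then small, and their hulls lie within $\ell$ blocks of $S$. Outside these hulls the skeleton has a single type $q$.

The outermost hulls are non-adjacent, and each has width less than $\ell$, so they cannot cover the connected set $S$. Some block of $S$ is thus good of type $q$. It contains a phantom visit in direction $v$. Hence $q=v$ on the whole line of the dash, and by periodicity on $P\mathbb Z^2$.

If $q$ is not viable, (7) gains a factor $e^{-W/8}$, so this case has probability $o(1)$. If $q$ is viable, condition on the skeleton. By (5) and Lemma 3, a given wall $Y$ is an outermost wall in $\Lambda_q$ with probability at most $z(Y)\le w(Y)e^{2|Y|}$. The block of a pixel $r$ as in (ii) belongs to $\Lambda_q$. By (4), it lies in the hull of such a wall with probability at most $\theta$, and otherwise it is good of type $q$. Altogether,
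$$\nu(k_r=k_{r,v}=1)\ge1-2\theta-o(1).\tag{9}$$

*Step 3: cycles are negligible.* Apply (8) with $R$ consisting of $S$ and the block of a pixel $p$. Either that block lies in $B$, or $D_p=0$. So $\mathbb E_\nu\beta^{-|D_p|}$ is bounded uniformly in $p$ and $N$, and $\max_pk_p\le\sqrt N$ with probability $1-o(1)$.

Condition on visit counts with this property. The sets of links entering different pixels are then independent. Deleting a link multiplies the weight by at least $\alpha\kappa$, and a visit has at most $\sqrt N$ possible successors. So any given visit is a stop with probability at least $\alpha\kappa/(1+\sqrt N)$.

The first $cN$ steps from a visit enter distinct pixels, and so use independent sets of links. A cycle therefore exists with probability at most
$$n\sqrt N\,\exp(-c\,\alpha\kappa\sqrt N)=o(1).$$
Thus (9) also holds for the posterior, and (1) gives (ii). ∎

For horizontal and vertical curves with symmetric turning, $P=1$ and either direction may serve as $v$. A horizontal dash makes the filter report horizontal curves at every distant pixel, and a vertical dash makes it report vertical ones.

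At high noise, the smallness required of $\delta$ is only polynomial. For fixed $d<1<g<2$, the quantity $1-\beta$ has order $\epsilon$. We may then take $L$ and the constant in (3) of order $1/\epsilon$, so that $\delta_0$ can be taken proportional to $\epsilon^3$.

## 5 Results for Volterra Filters

A Volterra filter $F$ of order $s$ has outputs $F_{p,v}(m)$ that are polynomials of degree at most $s$ in the image. Its kernels are unrestricted. Fix $d<a_1$ and $b>d$. Let $\operatorname{ord}_N(\tau)$ be the least order of a filter satisfying
$$\frac1n\sum_{p,v}|F_{p,v}(m)-\tilde u_{p,v}(m)|\le\tau\qquad\text{for all }m\in[d,b]^n .$$

**Result 2 (Brightness Threshold for Volterra Filtering).** *Fix $\epsilon,\mathcal D,d$ and $b\ne a_1$, and let $\delta$ be sufficiently small.*

*(i) If $b<a_1$, then $\operatorname{ord}_N(\tau)$ is bounded in $N$ for every $\tau>0$.*

*(ii) If $b>a_1$ and the process is balanced, there are $\tau_0,c>0$ and $L$ such that $\operatorname{ord}_N(\tau_0)\ge c\sqrt n$ for all large multiples $N$ of $L$. Here $c$ may depend on the process.*

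*Proof.* (i) We use the birth-and-death construction of [5]. Let $\mu$ be the prior intensity of paths, let $|\gamma|$ be the number of visits of a path $\gamma$, and put $\zeta=h_b(0)<1$. By Proposition 1, adding $\gamma$ to any configuration multiplies $\prod_pf_{m_p}(k_p)$ by a factor at most $\zeta^{|\gamma|}$.

Propose each $\gamma$ at rate $\mu(\gamma)\zeta^{|\gamma|}$, with a unit exponential lifetime. Accept it with probability equal to that factor, computed from the living accepted paths, divided by $\zeta^{|\gamma|}$. By detailed balance, the stationary law of the accepted paths is the posterior. We use the same proposals and acceptance variables for all images.

The counts at $r$ at time zero depend on $m$ only along chains of proposals $\gamma_1,\gamma_2,\dots$. Here $\gamma_1$ is alive at time zero and visits $r$, and $\gamma_{i+1}$ is alive at the birth of $\gamma_i$ and shares a pixel with it. The paths with $j$ visits that pass through a given pixel have $\mu$-mass at most $K\alpha\kappa j$. For small $\delta$, therefore,
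$$\sum_{\gamma\ni p}\mu(\gamma)\,|\gamma|\,\zeta^{|\gamma|/2}\le\tfrac12 .$$
The expected sum of $\zeta^{-\sum_i|\gamma_i|/2}$ over all chains is then at most $\sum_{i\ge1}2^{-i}=1$. So some chain reaches distance $R$ from $r$ with probability at most $e^{-cR}$.

The proposed counts have bounded second moments. By (1) and the Cauchy–Schwarz inequality, images that agree within distance $R$ of $r$ give outputs at $r$ that differ by at most $Ce^{-cR}$.

Moreover, $\partial\tilde u_{r,v}/\partial m_p=\epsilon\operatorname{Cov}_m(U_{r,v},V_p)$ is bounded uniformly in $N$, because $V_p^2$ has conditional mean at most $k_p(k_p+1)$. So, to any given accuracy, each output is a uniformly Lipschitz function of a bounded number of pixels. Bernstein polynomials approximate it with degree independent of $N$.

(ii) Choose $g\in(a_1,\min\{b,a_2\})$, and apply Result 1 with $\tau=1/10$ and a fixed dash length. Let $A(m)$ be the average of $\tilde u_{r,v}(m)$ over the pixels $r\in P\mathbb Z^2$. For large $N$ we have $A\le0.6\,\bar u$ on the uniform image. We have $A\ge0.8\,\bar u$ when one dash starting in $P\mathbb Z^2$ is darkened. By Proposition 2, $0\le A\le C$ on all two-level images.

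Let $F$ have order $s$ and error at most $\tau_0=\bar u/(20P^2)$. Its corresponding average $A_F$ is within $\bar u/20$ of $A$. Choose $J\ge cn$ disjoint dashes of the above kind, and darken each independently with probability $t$. The mean $G(t)$ of $A_F$ is a polynomial in $t$ of degree at most $s$, and $|G|\le C$ on $[0,1]$.

The derivative $G'(0)$ is the sum of the changes in $A_F$ caused by the individual dashes, so $G'(0)\ge J\bar u/10$. Markov's inequality for polynomials states that $|G'(0)|\le2s^2\max_{[0,1]}|G|$. Hence $s\ge c\sqrt n$. ∎

The same dashes show that a deterministic algorithm must read a constant fraction of the pixels to compute the single output $\tilde u_{0,v}$ within $\bar u/10$ on all two-level images. On the uniform image it has to inspect every one of the distant dashes.

Copying the image into each direction can remove the phenomenon entirely. For straight curves, the exact posterior under the likelihood of [2] factors over lines. Its mean at $(r,v)$ then ignores every pixel off the line through $r$ in direction $v$. The long-range response comes from competition between directions for the same ink.

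## 6 Conclusion

For planar images, self-avoidance does not ensure that the Bayes filter is local or close to a polynomial of low order. For balanced processes with directions in a half-plane, sufficiently good continuation produces long-range order at any given noise level, and bounded-order Volterra approximation fails once intensities may cross $a_1$.

These results concern uniform approximation. A blank image is atypical under the model, and we have not bounded the error of Volterra filters on typical noisy images. Our proof also needs finitely many directions and curves that cannot close up in the plane. Whether the same response occurs for curves that turn through the full circle remains open.
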